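# A Gap between Verification and Synthesis for Piecewise Affine Stochastic Systems with Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether discretization-free methods, such as control barrier certificates, can reach a prescribed accuracy $\varepsilon$ at essentially lower cost than gridding. We consider piecewise affine systems of fixed dimension $n$ with bounded drift, finitely many inputs, and additive noise with a compactly supported piecewise polynomial density. Specifications are finite-horizon automata over polyhedral regions. Running times are stated up to factors polynomial in the description length, the horizon, and a scale parameter of the domain and the noise. Gridding computes the best probability guarantee over an initial set in time about $\varepsilon^{-2n}$. We show that time $\varepsilon^{-\eta}$ suffices, for every $\eta>0$, for verification in any dimension and for synthesis in dimension one. For $n\ge2$, synthesis requires time $\varepsilon^{-\Omega(n)}$ under the exponential time hypothesis, already for reach-avoid control of $x^+=x+u+w$ with uniform noise. Without any complexity assumption, we give one planar example in which $\varepsilon$-optimal policies and $\varepsilon$-tight certificates oscillate $\Omega(\varepsilon^{-1/18})$ times, along a sequence $\varepsilon\to0$ with horizons $O(\log\log(1/\varepsilon))$.

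## 1. Introduction

Controllers that enforce temporal properties on stochastic systems are commonly obtained from finite abstractions [APLS08, SA13]. Refinement gives arbitrarily accurate results, and a complete procedure for finite-trace specifications appears in [GL26]. However, the standard error bounds call for about $\varepsilon^{-n}$ cells to reach accuracy $\varepsilon$ in dimension $n$.

Barrier certificates [PJP07] avoid the grid. Jagtap, Soudjani and Zamani combined them with automata, first for verification [JSZ18] and then for synthesis [JSZ19]. They expected better scalability because a sum-of-squares program of fixed degree has size polynomial in the dimension. Later work gives certificates for $\omega$-regular properties [HMSZ25], tighter time-varying certificates [MLL26a, MLL26b], and converse theorems [XO26]. These results do not say whether any method can avoid the cost of a grid once its bound must be within $\varepsilon$ of the optimum.

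To our knowledge, existing complexity results do not settle this either. The lower bounds of Chow and Tsitsiklis [CT89] concern Lipschitz data given by an oracle. They do not apply to methods that read the equations of the system, as certificate methods do. Rust [Rus97] approximates value functions by random sampling with a dimension-free exponent, but does not minimize them over an initial set. For uncontrolled maps, Braverman, Grigo and Rojas [BGR12] compute invariant measures in time polynomial in $1/\varepsilon$ under uniform noise, and polynomial in $\log(1/\varepsilon)$ under Gaussian noise and an integrability assumption.

We answer the question for piecewise affine systems with bounded additive noise (Assumption 2.1). The table gives the best exponent of $1/\varepsilon$ in the running time.

| | $n=1$ | $n\ge2$ |
|---|---|---|
| Verification (one input) | $0$ | $0$ |
| Synthesis (finitely many inputs) | $0$ | $\Theta(n)$ |

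The lower bound in the last entry assumes the exponential time hypothesis (ETH). Under ETH, therefore, no deterministic synthesis method improves the worst-case exponent of gridding by more than a constant factor. We also prove an unconditional lower bound for piecewise polynomial certificates, however their pieces are chosen.

The upper bounds use the fact that noise contracts the part of a value function that a coarse grid cannot see. The last $t$ tables on a grid of mesh $h$ then determine the value function up to $O(h^t)$. This is a nonlinear, finite-horizon relative of iterated projection and two-grid methods [Atk73, Slo76], and of determining nodes in fluid dynamics [FT84].

The lower bounds use the fact that, in two dimensions, one Bellman step can square the number $M$ of oscillations of a value function, while the noise reduces their amplitude only by a power of $M$. Composition of sawtooth functions and bit extraction are known from neural network theory [BMM98, Tel16]. Here they must be carried out exactly, with averaging over a unit cube after every step.

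All results are asymptotic, and their constants are large. The lower bounds use nonconvex regions and the edges of the uniform density. They make no claim about Gaussian noise.

Section 2 states the problem and the main theorem. Section 3 introduces certificates. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats a fixed planar system, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the supremum norm of a function, and $a_+=\max\{a,0\}$. A *piecewise polynomial* function is given by finitely many rational hyperplanes and one densely encoded rational polynomial on each face of their arrangement. It is *piecewise affine* if all degrees are at most one. A *polyhedral set* is a union of faces. Running times count bit operations of deterministic algorithms.

### 2.2. Discrete-time stochastic control systems

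We consider
$$x(k+1)=f(x(k),u(k))+w(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in U,$$
where $U$ is finite and the $w(k)$ are independent with density $p$. A policy chooses $u(k)$ as a Borel function of the history.

**Assumption 2.1.** Each $f(\cdot,u)$ is piecewise affine and $p$ is piecewise polynomial. For a given integer $R\ge2$, the range of $f$ and the support of $p$ lie in $Z=[-R,R]^n$, and
$$\int|p(w-z)-p(w)|\,dw\le R|z|\qquad\text{for all }z. \tag{2.1}$$

### 2.3. Property satisfaction

A labeling $L:\mathbb R^n\to\Pi$ has finitely many polyhedral level sets. The specification is given as a deterministic finite automaton $(Q,q_0,\Pi,\delta,F)$ and a horizon $N\ge1$. It is satisfied if the automaton accepts $L(x(0))\cdots L(x(N))$. Every formula of linear temporal logic over finite traces has such an automaton [DV13].

Writing $q'=\delta(q,L(x))$, dynamic programming gives
$$V_0(x,q)=\mathbf 1_F(q'),\qquad V_k(x,q)=\max_{u\in U}\mathbb E\,V_{k-1}(f(x,u)+w,q').$$
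The optimal satisfaction probability is $V_N(x):=V_N(x,q_0)$, and one policy attains it for all $x$. A policy is *$\varepsilon$-optimal at $x$* if its satisfaction probability is at least $V_N(x)-\varepsilon$.

**Example 1.** Consider the integrator
$$x(k+1)=x(k)+u(k)+w(k),\qquad w(k)\text{ uniform on }[0,1]^n,$$
with a finite set $U\subset\mathbb Q^n$. The task is to stay in a free set $X_f$ until reaching a goal set $X_g$, within $N$ steps. These sets are disjoint, bounded, finite Boolean combinations of rational boxes. The automaton has a waiting state $q_0$ and two sinks.

Here $V_k=1$ on $X_g$ and $V_k=0$ outside $X_f\cup X_g$. On $X_f$,
$$V_0=0,\qquad V_{k+1}(x)=\max_{u\in U}\int_{x+u+[0,1]^n}V_k(y)\,dy. \tag{2.2}$$
The dynamics outside $X_f$ are irrelevant, so we may set $f=0$ there. Assumption 2.1 then holds whenever $R\ge2n$ and $X_f+U\subset Z$.

### 2.4. Problem formulation

**Problem 2.2.** Given the above data, a nonempty polyhedral set $X_0$, and $\varepsilon\in(0,1)$, compute
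$$\vartheta^*=\inf_{x\in X_0}V_N(x)$$
with error at most $\varepsilon$.

The number $\vartheta^*$ is the largest probability that a policy can guarantee from $X_0$, as requested in the synthesis problem of [JSZ19]. The *size* $s$ of an instance is its description length, excluding $\varepsilon$, plus $R+N$. Since $R$ itself is counted, hardness cannot come from exponentially small noise. We may take $\varepsilon$ to be a power of two.

ETH [IP01] asserts that, for some $\lambda_0>0$, 3-SAT with $r$ variables cannot be decided in time $O(2^{\lambda_0r})$.

**Theorem 2.3.** *Fix $n$ and consider instances satisfying Assumption 2.1.*

1. *Suppose $|U|=1$ or $n=1$. For every $\eta>0$ there is $\kappa=\kappa(n,\eta)$ such that Problem 2.2 can be solved in time $s^\kappa\varepsilon^{-\eta}$. The algorithm also returns a policy that is $\varepsilon$-optimal, and a certificate that is $\varepsilon$-tight (Section 3), at every state.*
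2. *For arbitrary finite $U$, the same holds with time $s^\kappa\varepsilon^{-2n-\eta}$.*
3. *Assume ETH, put $\lambda=\lambda_0/127$, and let $n\ge2$. For no $\kappa$ can Problem 2.2 be solved in time $s^\kappa\varepsilon^{-\lambda n}$. This holds for instances of Example 1 in which $X_0$ is a cube, $s$ is polynomial in $\log(1/\varepsilon)$, and $N=O(\log\log(1/\varepsilon))$.*
4. *Under the assumptions of part 3, but for a single initial state $x_0$, neither $V_N(x_0)$ within $\varepsilon$ nor the first input of an $\varepsilon$-optimal policy can be computed in time $s^\kappa\varepsilon^{-\lambda}$.*

## 3. Control Barrier Certificates

We allow the certificates of [JSZ19] to depend on the automaton state and on time, as in [HMSZ25, MLL26a]. This only strengthens the lower bound in Section 6.

**Definition 3.1.** A *control barrier certificate* consists of Borel functions $B_0,\dots,B_N:\mathbb R^n\times Q\to[0,\infty)$ and a constant $c\ge0$. With $q'=\delta(q,L(x))$, we require $B_0(x,q)\ge1$ when $q'\notin F$, and
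$$\min_{u\in U}\mathbb E\,B_{k-1}(f(x,u)+w,q')\le B_k(x,q)+c,\qquad 1\le k\le N.$$

Put $\underline V_k=1-B_k-ck$. Then $\underline V_0\le V_0$ and
$$\underline V_k(x,q)\le\max_u\mathbb E\,\underline V_{k-1}(f(x,u)+w,q'). \tag{3.1}$$
By induction, the policy that chooses a maximizer in (3.1) succeeds with probability at least $\underline V_k$. In particular $\underline V_k\le V_k$. The certificate is *$\varepsilon$-tight at $x$* if $\underline V_N(x,q_0)\ge V_N(x)-\varepsilon$.

It is convenient to work with functions of the nominal successor $z=f(x,u)$, usually called the post-decision state. For bounded Borel $g:Z\times Q\to\mathbb R$, define
$$Wg(x,q)=\max_u g\big(f(x,u),\delta(q,L(x))\big),\qquad Tg(z,q)=\int Wg(y,q)\,p(y-z)\,dy.$$
Both operators are nonexpansive. If $g_0(z,q)=\mathbf 1_F(q)$ and $g_k=T^kg_0$, then $V_k=Wg_k$.

**Lemma 3.2.** *Suppose $\hat g_0=g_0$ and $\|\hat g_k-T\hat g_{k-1}\|\le\varepsilon/(4N)$ for $1\le k\le N$. Then $\|W\hat g_k-V_k\|\le\varepsilon/4$. Moreover, $B_k=1+\varepsilon/4-W\hat g_k$ and $c=\varepsilon/(4N)$ form a certificate that is $\varepsilon$-tight everywhere.*

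*Proof.* Nonexpansiveness gives the first claim, and hence $B_k\ge0$. The condition on $B_0$ is immediate. The left side of the inequality in Definition 3.1 equals $1+\varepsilon/4-WT\hat g_{k-1}$, which is at most $B_k+c$. Finally, $\underline V_N=W\hat g_N-\varepsilon/2\ge V_N-3\varepsilon/4$. ∎

## 4. Controller Synthesis using Coarse Tables

### 4.1. Computation of probabilities

Partition $Z$ into $m^n$ congruent cubes. A *table* is a function on $Z\times Q$ that is constant on each cube for each $q$. Let $Pg$ be the table that agrees with $g$ at the centers of the cubes. Set
$$Sg=Tg-PTg,\qquad\theta=R^2/m.$$

**Lemma 4.1.** *We have $S0=0$ and $\|Sg-Sg'\|\le\theta\|g-g'\|$.*

*Proof.* Clearly $T0=0$. By (2.1), $Tg-Tg'$ is Lipschitz in $z$ with constant $R\|Wg-Wg'\|\le R\|g-g'\|$. Every point is within $R/m$ of the center of its cube. ∎

Fix an integer $t\ge1$, and put
$$\tau=\frac{\varepsilon}{20N},\qquad m=R^2\lceil\tau^{-1/t}\rceil,$$
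so that $\theta^t\le\tau$. For lists of tables, define
$$G(a)=a,\qquad G(a,a',\dots)=a+S\,G(a',\dots).$$

**Algorithm 1.** Set $a_0=g_0$. For $k=0,\dots,N$, let
$$\tilde g_k=G\big(a_k,a_{k-1},\dots,a_{\max\{0,k-t+1\}}\big).$$
If $k<N$, compute a table $a_{k+1}$ with $\|a_{k+1}-PT\tilde g_k\|\le\tau$, whose entries are dyadic with $O(\log(1/\tau))$ bits.

For $t=1$ this is ordinary gridding. In general, each step involves at most $t$ nested applications of $T$, whatever the horizon.

**Lemma 4.2.** *For $0\le k<N$, we have $\|\tilde g_{k+1}-T\tilde g_k\|\le3\tau$.*

*Proof.* We prove this together with $\|a_{k+1}\|\le2$, by induction. The earlier steps give $\|\tilde g_k-g_k\|\le3k\tau$, so $\|a_{k+1}\|\le1+3k\tau+\tau\le2$.

The function $T\tilde g_k=PT\tilde g_k+S\tilde g_k$ is within $\tau$ of
$$a_{k+1}+S\tilde g_k=G\big(a_{k+1},\dots,a_{\max\{0,k-t+1\}}\big).$$
If this list has at most $t$ entries, the right side is $\tilde g_{k+1}$. Otherwise it has $t+1$ entries, and deleting the last gives $\tilde g_{k+1}$. By Lemma 4.1, the deletion changes the value by at most $\theta^{t-1}\|Sa_{k-t+1}\|\le2\theta^t\le2\tau$. ∎

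### 4.2. Computation of control barrier certificates

We use three standard facts in a fixed number $d$ of variables.

- An arrangement of $H$ hyperplanes can be constructed, and its bounded cells triangulated, in $O(H^d)$ arithmetic operations up to logarithmic factors (see [EOS86]).
- Existential sentences over the reals can be decided in polynomial time, with an exponent depending on $d$ [BPR06].
- A piecewise polynomial function with bounded support in one variable can be integrated in that variable in polynomial time, and the result is piecewise polynomial.

For the last fact, note that the breakpoints are affine in the other variables. Their order is constant on the faces of the arrangement formed by their pairwise coincidences and by the hyperplanes not involving the integration variable.

Below, $\Gamma$ denotes a quantity bounded by $(s+\log(1/\varepsilon))^{O_{n,t}(1)}$. The important point is that the exponent of $m$ does not depend on $t$.

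*Proof of Theorem 2.3, parts 1 and 2.*

**One input.** Here $T$ is linear. Let $e$ range over the $|Q|m^n$ tables that are indicators of one cube and one automaton state. Each is described by $2n$ hyperplanes. By the integration fact, each $T^ie$ with $i\le t$ is an explicit piecewise polynomial function, computable in time $\Gamma$. We obtain the matrices of $PT^i$ on tables exactly. Their entries have a common denominator of $m^{2n}\Gamma$ bits.

For a table $b$, we have $S(T^ib)=T^{i+1}b-PT^{i+1}b$, and the last term is a table. Therefore
$$\tilde g_k=\sum_{i=0}^{t-1}T^ib_{k,i}$$
for suitable tables $b_{k,i}$. These tables and $PT\tilde g_k$ are obtained by $O(t^2)$ matrix-vector products. Bit lengths grow only by a factor depending on $t$, and rounding $a_{k+1}$ prevents growth with $k$.

Take $\hat g_k=\tilde g_k$. The function $W\hat g_N$ is piecewise polynomial, with $m^n\Gamma$ hyperplanes in $\mathbb R^n$ and degree at most $\Gamma$. We find its infimum over $X_0$ within $\varepsilon/2$ by bisection, deciding one existential sentence in $n$ variables for each face. The total time is $m^{O_n(1)}\Gamma$.

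**Dimension one.** Suppose $g$ has at most $K$ pieces for each $q$, of degree at most $d$. Suppose also that its breakpoints and coefficients are written with $b$ bits over a common denominator.

Since $f$ is piecewise affine, the functions $g(f(\cdot,u),\delta(q,L(\cdot)))$, for $u\in U$, have $Ks^{O(1)}$ breakpoints altogether. Between consecutive breakpoints, their maximum has at most $1+d|U|^2$ pieces. Replace the crossing points by nearby dyadic numbers. All polynomials involved, including the pieces of $p$, are bounded by $2^{\mathrm{poly}(s,d,b)}$ on $[-2R,2R]$. Thus $\mathrm{poly}(s,d,b,\log(1/\tau'))$ bits suffice to change $Tg$ by at most $\tau'$.

Now integrate exactly. Each breakpoint of the result is a difference between a breakpoint of the modified $Wg$ and a breakpoint of $p$. We obtain a uniform $\tau'$-approximation of $Tg$ with

- $K\,\mathrm{poly}(s,d)$ pieces,
- degree at most $d+s+1$,
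- bit length $\mathrm{poly}(s,d,b,\log K,\log(1/\tau'))$ over a common denominator.

The time is polynomial in these quantities. Adding or subtracting a table introduces at most $m$ further breakpoints. After $t$ nested applications there are therefore $m\Gamma$ pieces, with degrees and bit lengths at most $\Gamma$.

Since $T$ and $P$ are nonexpansive, the accumulated error is $O_t(\tau')$. Taking $\tau'$ to be a small multiple of $\tau$ yields $a_{k+1}$ and an explicit $\hat g_k$ within $\tau$ of $\tilde g_k$, with $\hat g_0=g_0$. The final minimization is as above. The total time is $m^{O(1)}\Gamma$.

In both cases Lemma 4.2 gives $\|\hat g_{k+1}-T\hat g_k\|\le5\tau=\varepsilon/(4N)$, so Lemma 3.2 applies. Since $m=O(R^2(N/\varepsilon)^{1/t})$, a sufficiently large $t=t(n,\eta)$ proves part 1.

**General case.** Take $t=1$. For a table $a$, the function $Wa$ is constant on the faces of an arrangement of $m\Gamma$ hyperplanes. For each of the $m^n$ centers $z$, add the hyperplanes of $p(\cdot-z)$ and of a box containing its support. Then integrate over the resulting $m^n\Gamma$ simplices, rounding each contribution. This takes time $m^{2n}\Gamma$. The final infimum is a minimum over faces. This proves part 2. ∎

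## 5. Computational Complexity of Synthesis

Throughout this section $n\ge2$. We first show that the Bellman recursion of Example 1 can execute a class of networks exactly. We then construct networks that multiply numbers of oscillations.

### 5.1. Realization of networks as reach-avoid tasks

For a continuous function $v$ on $[0,1]^n$, put
$$I_0v=\int v(\xi')\,d\xi',\qquad I_dv(\xi)=\int_{\xi'_d\le\xi_d}v(\xi')\,d\xi'\quad(1\le d\le n).$$
If $v$ is a constant $a$, then $I_0v=a$ and $I_dv=a\xi_d$.

**Definition 5.1.** A *network* has finitely many nodes $i$. Each has a rational initial value $v_i^0\in[-\frac12,\frac12]$ and a nonempty finite set $\mathcal F_i$ of *forms*. A form is a rational linear combination of the expressions $I_dv_j$, $0\le d\le n$. Starting from the constant functions $v_i^0$, the network evolves by
$$v_i^{k+1}(\xi)=\max_{\ell\in\mathcal F_i}\ell[v^k](\xi).$$
Its *weight* is the number of nodes and forms plus the sum of the absolute values of all coefficients.

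Multiplying all forms by $D>0$ multiplies $v^k$ by $D^k$. We can therefore clear denominators.

**Lemma 5.2.** *From a network with integer coefficients and weight $\Omega$, one can construct $U,X_f,X_g$ as in Example 1 and a rational $\sigma>0$ with the properties below. The time is polynomial in $\Omega$ and in the bit length of the initial values. Both $R$ and $1/\sigma$ are polynomial in $\Omega$.*

*(a) The set $X_f$ is a disjoint union of cubes $\pi+[0,\sigma]^n$, called cells. On a reference cell, $V_k$ is a constant $V_k^*$. Every node $i$ owns at least one cell, and on each of its cells*
$$V_{k+1}(\pi+\sigma\xi)=V^*_{k+1}+\sigma^{n(k+2)}v_i^k(\xi),\qquad k\ge0. \tag{5.1}$$

*(b) At a cell of node $i$, each $\ell\in\mathcal F_i$ has a designated input. For $k\ge1$, its success probability under optimal continuation is (5.1) with $\ell[v^{k-1}]$ in place of $v_i^k$. Every other input is worse than the optimum by at least $\sigma$.*

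*(c) After a designated input, the next state has density one on an entire cell of each node.*

*Proof.* **Step 1: initial values and signs.** Add a reference node $*$ and, for each original node $i$, a node $i^\circ$. Each new node has only the zero form. Subtract $I_0v_{i^\circ}$ from every form of $i$. Define the offsets
$$b_*=0,\qquad b_{i^\circ}=v_i^0,\qquad b_i=\sigma^nv_i^0,$$
where $\sigma\in(0,1)$ is chosen in Step 2. For each resulting form $\ell'$, put
$$\ell^+[y]=\ell'\big[(y_j-y_*)_j\big]+(2\Omega+3)\sum_jI_0y_j.$$
The absolute values of the coefficients in the first term sum to at most $2\Omega+2$. Using $-I_d=(I_0-I_d)-I_0$, we can therefore write $\ell^+$ as a sum, with repetitions, of terms
$$I_0y_j,\qquad I_dy_j,\qquad (I_0-I_d)y_j\qquad(d\ge1), \tag{5.2}$$
in which every $I_0y_j$ occurs. For any constant $\bar b$, consider
$$y_j^0=0,\qquad y_j^{k+1}=\bar b+\sigma^n\Big(\tfrac12+b_j+\max_{\ell'\text{ of }j}\ell^+[y^k]\Big). \tag{5.3}$$
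The function $y_*^k$ is constant. The differences $\Delta_j^k=y_j^k-y_*^k$ satisfy
$$\Delta_j^{k+1}=\sigma^n\big(b_j+\max\ell'[\Delta^k]\big).$$
Thus $\Delta_i^1=\sigma^{2n}v_i^0$. For $k\ge1$ we have $\Delta_{i^\circ}^k=b_i$, and hence $\Delta_i^{k+1}=\sigma^n\max_{\ell\in\mathcal F_i}\ell[\Delta^k]$. By homogeneity,
$$\Delta_i^{k+1}=\sigma^{n(k+2)}v_i^k.$$
It remains to realize (5.3).

**Step 2: geometry.** Give each form $\ell^+$ of each node its own *block* $o+[0,1+\sigma]^n$, with origins $o=(0,\dots,0)$, $(4,0,\dots,0)$, $(8,0,\dots,0)$, and so on. Give the block one *slot* for each of its terms (5.2), and one extra slot. Let $J$ be the total number of slots in all blocks. It is polynomial in $\Omega$ and does not depend on $\sigma$. Put
$$\sigma=\frac1{2(n+4)J},\qquad t_\iota=(n+4)\sigma\iota\quad(1\le\iota\le J).$$

Slot $\iota$ is a cube of side $\sigma$. Relative to the origin of its block, its lower corner is $(t_\iota,\dots,t_\iota)$, with two exceptions:

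- for a term $I_dy_j$ with $d\ge1$, coordinate $d$ is replaced by $1$;
- for a term $(I_0-I_d)y_j$, coordinate $d$ is replaced by $0$.

A slot belonging to a term in $y_j$ is a cell of node $j$. The set $X_f$ is the union of all cells.

The relative corners of any two slots are at distance between $(n+4)\sigma$ and $1$. Indeed, since $n\ge2$, the first has a coordinate equal to $t_\iota\le\frac12$. The same coordinate of the second is $0$, $1$, or a different $t_{\iota'}$.

In a block belonging to a form of node $j$, the goal set consists of
$$o+\Big([\sigma,1]^n\setminus\bigcup_{\iota=1}^J[t_\iota,t_\iota+\sigma]^n\Big)$$
and a box of volume $(\frac12+b_j)\sigma^n$ in the extra slot. Boundaries of cells are excluded from the goal. The displayed set has volume
$$\bar b:=(1-\sigma)^n-J\sigma^n\ge1-(n+1)\sigma.$$
For each cell, with lower corner $\pi$, and each form of its node, with block origin $o$, put the designated input $o-\pi$ into $U$.

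**Step 3: the Bellman recursion.** Suppose that $V_k$ equals $y_j^k$, in local coordinates, on every cell of every node $j$. This holds for $k=0$.

From $\pi+\sigma\xi$, a designated input makes the next state uniform on $o+\sigma\xi+[0,1]^n$. This cube contains $o+[\sigma,1]^n$. In particular it contains the goal set of the block and its cells of type $I_0$, which proves (c). In the two other types of cell it covers exactly the parts $\xi'_d\le\xi_d$ and $\xi'_d\ge\xi_d$, respectively. The integral in (2.2) is therefore
$$\bar b+\sigma^n\big(\tfrac12+b_j+\ell^+[y^k](\xi)\big)\ge\bar b.$$

Any other input was designated for a different cell. By the separation of relative corners, $x+u$ is then at distance at least $(n+3)\sigma$ from $4\mathbb Z^n$. The noise cube meets at most one block, and the overlap has volume at most $1-(n+2)\sigma\le\bar b-\sigma$. Since $V_k$ vanishes outside the blocks, such an input loses at least $\sigma$.

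Thus (2.2) reduces to (5.3), and Step 1 gives (a) and (b). ∎

### 5.2. Multiplication of counters

**Definition 5.3.** An *$(M,\omega)$-counter* is a pair of continuous functions $C_{1/4},C_{3/4}$ on $[0,1]$ such that
$$C_\alpha(x)=\lfloor Mx+1-\alpha\rfloor$$
whenever $x$ is at distance at least $\omega$ from all the *jumps* $(j+\alpha)/M$, $0\le j<M$.

One example is obtained by integrating tents:
$$C_\alpha(x)=\omega^{-2}\sum_{j=0}^{M-1}\int_0^x\Big(\omega-\Big|x'-\frac{j+\alpha}M\Big|\Big)_+dx',\qquad\omega\le\frac1{4M}. \tag{5.4}$$
This needs a number of nodes proportional to $M$. The next lemma multiplies two counters using a bounded number of nodes. Two offsets are used so that one member of the pair is exact wherever the other is uncontrolled.

**Lemma 5.4.** *Let $C$ be an $(M,\omega)$-counter and $C'$ an $(M',\omega)$-counter. Suppose $4\mid M'$, $\omega\le1/(16MM')$, and $0<\beta\le1/(16M')$. For $\gamma\in\{\frac14,\frac34\}$ and $e\in\{0,1\}$, put $\psi(y)=y-\frac14+(\gamma-\frac12)/M'$ and*
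$$\begin{aligned}
A_1&=M'y-C'_{3/4}(y)-\tfrac12, & A_2&=M'y-C'_{1/4}(y)+\tfrac12,\\
A_3&=Mx-C_{3/4}(x)-\psi(y), & A_{4,e}&=Mx-C_{1/4}(x)+e-\psi(y).
\end{aligned}$$
*Define*
$$\Phi_\gamma(x,y)=\sum_{e=0}^1\big(\beta-\max\{|A_1|,|A_2|,|A_3|,|A_{4,e}|\}\big)_+.$$
*Then there is an $(MM',2\beta/M)$-counter $C^+$ such that*
$$\frac34\int_0^x\!\!\int_0^1\Phi_\gamma(x',y)\,dy\,dx'=\frac{\beta^3}{MM'}\,C^+_\gamma(x). \tag{5.5}$$

*Proof.* Suppose $\Phi_\gamma(x,y)>0$.

If $y$ is within $\omega$ of a jump $(j+\frac34)/M'$, then $C'_{1/4}(y)=j+1$. This gives $A_2\ge\frac14-M'\omega>\beta$, which is impossible. So $C'_{3/4}(y)$ is given by its floor formula. From $|A_1|<\beta$ we obtain
$$M'y=j+\tfrac12+a,\qquad|a|<\beta,\quad j\in\{0,\dots,M'-1\}. \tag{5.6}$$
Then $\psi(y)=\psi_j+a/M'$, where $\psi_j=(j+\gamma)/M'-\frac14$. The number $\psi_j$ lies in $(-\frac14,\frac34)$ and is at distance at least $1/(4M')$ from each of $-\frac14,\frac14,\frac34$.

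If $x$ is within $\omega$ of a jump $(i+\frac34)/M$, then $C_{1/4}(x)=i+1$. For both values of $e$,
$$|A_{4,e}|\ge|e-\tfrac14-\psi_j|-M\omega-\beta\ge\frac1{8M'}>\beta,$$
which is again impossible. So $C_{3/4}(x)$ is an integer, and $|A_3|<\beta$ gives
$$Mx=i+\psi_j+a/M'+b,\qquad|b|<\beta,\quad i\in\mathbb Z. \tag{5.7}$$

Conversely, let $(x,y)\in[0,1]^2$ satisfy (5.6) and (5.7). Then $Mx$ is at distance at least $1/(4M')-2\beta\ge M\omega$ from $\mathbb Z\pm\frac14$. Likewise $M'y$ is at distance at least $\frac14-\beta\ge M'\omega$ from this set. All four floor formulas apply, and they give
$$A_1=A_2=a,\qquad A_3=b,\qquad A_{4,e}=b+e-\mathbf 1\{\psi_j>\tfrac14\}.$$
Exactly one summand of $\Phi_\gamma$ is positive, and $\Phi_\gamma=\beta-\max\{|a|,|b|\}$.

Thus the graph of $\Phi_\gamma$ consists of congruent pyramids with disjoint bases. The map $(x,y)\mapsto(a,b)$ has Jacobian of absolute value $MM'$, so each pyramid has volume $4\beta^3/(3MM')$. Their centers have first coordinates
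$$\frac{i+\psi_j}M=\frac{r+\gamma}{MM'},\qquad r=iM'+j-\frac{M'}4,$$
and each integer $r$ arises from exactly one pair $(i,j)$.

A pyramid extends less than $2\beta/M\le1/(8MM')$ from its center in the $x$ direction. Those with $0\le r<MM'$ therefore lie entirely over $[0,1]^2$, and the others miss it. Counting the pyramids to the left of $x$ proves (5.5). ∎

**Remark 5.5.** We apply Lemma 5.4 with $x=\xi_d$ and $y=\xi_{d'}$ for some $d'\ne d$. Suppose that $\nu C_\alpha(\xi_d)$ and $\nu C'_\alpha(\xi_{d'})$ are values of forms, for some *amplitude* $\nu>0$. If constant nodes supply the coefficients of $1,\xi_d,\xi_{d'}$, then each $\nu A$ is the value of a form. The identity
$$\nu\big(\beta-\max|A|\big)_+=\max\{\nu\beta,\pm\nu A\}-\max\{\pm\nu A\}$$
expresses each summand of $\nu\Phi_\gamma$ as a difference of two nodes at the next time. By (5.5), a form with four coefficients $\pm\frac34$ then has the value $\nu^+C_\gamma^+(\xi_d)$, where
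$$\nu^+=\frac{\nu\beta^3}{MM'}. \tag{5.8}$$
The same identity realizes the tents in (5.4).

### 5.3. Reduction from satisfiability

*Proof of Theorem 2.3, parts 3 and 4.* Take a 3-CNF formula with $r$ variables and no repeated clauses. Put $\Lambda=\lceil r/n\rceil$, and assign the variables to distinct pairs $(d,l)$ with $1\le d\le n$ and $1\le l\le\Lambda$. Let $K=\lceil\log_2(\Lambda+1)\rceil$ and
$$h_k=8^{-2^k},\qquad\omega_k=h_k^2/16,\qquad\nu_k=h_k^{21}.$$

**Counters.** We construct a network in stages $k=0,\dots,K$. From time $k+1$ on, stage $k$ supplies an $(8^l,\omega_k)$-counter of amplitude $\nu_k$ in each coordinate, for every $1\le l\le2^k$.

For $l=1$, use (5.4) at every stage. For $2\le l\le2^{k+1}$ at stage $k+1$, write $l=l_1+l_2$ with $1\le l_1,l_2\le2^k$. Apply Lemma 5.4 to counters of stage $k$, with
$$M=8^{l_1},\qquad M'=8^{l_2},\qquad\beta=2^lh_k^7\le h_k^6.$$
Its hypotheses hold because $M,M'\le1/h_k$. The new width is at most $2h_k^6\le h_k^4/16=\omega_{k+1}$. By (5.8), the new amplitude is $\nu_kh_k^{21}=\nu_{k+1}$, independently of $l$.

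Every required coefficient of $1$ or $\xi_d$ has absolute value at most $\frac12$ and $O(r)$ bits. Store it as the initial value of a node with update $v\mapsto I_0v$. All remaining coefficients are bounded multiples of $\frac14$, and the number of nodes is polynomial in $r$.

**Bits.** For the counter with $M=8^l$ in coordinate $d$ at stage $K$, put $b_{d,l}=C_{1/4}(\xi_d)-C_{3/4}(\xi_d)$. At distance at least $\omega_K$ from the jumps, this is $1$ if the fractional part of $8^l\xi_d$ lies in $(\frac14,\frac34)$, and $0$ otherwise. We use $l\le\Lambda+1$, so $8^l\omega_K\le1/128$. We need two properties.

*Every Boolean pattern of the $b_{d,l}$ occurs on a cube of side $8^{-(\Lambda+2)}$.* Choose octal digit $l+1$ of $\xi_d$ to be $0$ or $4$ according to the desired bit, and all other digits zero. Then increase $\xi_d$ by any amount up to $8^{-(\Lambda+2)}$. The relevant fractional parts lie in $[0,0.2]$ or $[0.5,0.7]$, as required.

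*If $b_{d,l}\notin\{0,1\}$ for some $l\le\Lambda$, then $b_{d,\Lambda+1}=0$.* In this case $\xi_d$ is within $\omega_K$ of a jump of level $l$. That jump is an integer multiple of $8^{-(\Lambda+1)}$. So $8^{\Lambda+1}\xi_d$ is within $1/128$ of an integer.

**The formula.** Interpret literals as $b_{d,l}$ or $1-b_{d,l}$. Add an output node whose value at time $K+2$ is
$$v_{\rm out}=\nu_K\max\Big\{0,\ \max_d\,(1-b_{d,\Lambda+1}),\ \max_{\text{clauses}}\Big(1-\sum\text{literals}\Big)\Big\}.$$
If the formula is satisfiable, $v_{\rm out}$ vanishes on a cube of side $8^{-(\Lambda+2)}$. If it is unsatisfiable, $v_{\rm out}\ge\nu_K$ everywhere: either some $b_{d,\Lambda+1}$ vanishes, or all variables are Boolean and some clause fails.

Multiply all forms by $4$ and apply Lemma 5.2, with $N=K+3$. Both $s$ and $1/\sigma$ are polynomial in $r$. Solve Problem 2.2 twice, taking $X_0$ to be an output cell and then the reference cell. By (5.1), the exact answers coincide in the satisfiable case. Otherwise they differ by at least $\sigma^{n(K+4)}\nu_K$. Choose $\varepsilon$ between one tenth and one fifth of this number. Since $2^K<2(\Lambda+1)$,
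$$\log_2(1/\varepsilon)\le126(\Lambda+1)+O_n(\log^2r)=\frac{126\,r}{n}+o(r).$$
An algorithm with running time $s^\kappa\varepsilon^{-\lambda n}$ would decide the formula in time $2^{126\lambda r+o(r)}$, contradicting ETH. Also $\log_2(1/\varepsilon)\ge r/n$, which gives the stated bounds on $s$ and $N$. This proves part 3.

**A single initial state.** Add a node $v'_{\rm out}$ with the forms of the output node and the additional constant $\nu_K/2$. Put $\zeta=\frac12\nu_K8^{-n(\Lambda+2)}$. The number $I_0v'_{\rm out}-I_0v_{\rm out}$ is zero in the unsatisfiable case and at least $\zeta$ otherwise.

Add a last node with two forms, this difference and the constant $\zeta/2$. Realize the enlarged network as before, take $x_0$ in a cell of the last node, and set $N=K+4$. Choose $\varepsilon$ between $\sigma^{n(K+5)}\zeta/20$ and $\sigma^{n(K+5)}\zeta/10$.

By Lemma 5.2(a), estimates of $V_N(x_0)$ and $V_N^*$ decide the formula. By Lemma 5.2(b), so does the first input of any $\varepsilon$-optimal policy. Now $\log_2(1/\varepsilon)\le126r/n+3r+o(r)\le66r+o(r)$, and part 4 follows. ∎

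## 6. Case Study: A Fixed Planar Integrator

In Section 5 the regions depend on the formula. We now fix the inputs, the regions and the initial state, and vary only the horizon. No complexity assumption is needed.

**Theorem 6.1.** *There are $U,X_f,X_g$ as in Example 1 with $n=2$, and a state $x_0$, such that the following holds for all sufficiently large $N$. Put $M=4^{2^{N-3}}$ and $\varepsilon=M^{-18}$.*

*(a) For every policy that is $\varepsilon$-optimal at $x_0$, the input $u(1)$, as a function of $x(1)$, changes at least $M/2$ times along some line.*

*(b) For every certificate that is $\varepsilon$-tight at $x_0$, the function $B_{N-1}(\cdot,q_0)$ crosses some level at least $M/2$ times along some line. In particular, if on each line it has at most $K$ polynomial pieces of degree at most $d$, then*
$$K(d+1)\ge\tfrac12\,\varepsilon^{-1/18}.$$

*Proof.* In this proof, put
$$h_k=4^{-2^k},\qquad\omega_k=h_k^2/16,\qquad\nu_k=h_k^{17}.$$
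We construct one network that supplies a $(1/h_k,\omega_k)$-counter of amplitude $\nu_k$ in each coordinate at every time $k\ge1$.

**The recursion.** Lemma 5.4 applies to two such counters with $\beta=h_k^5$. The result has $1/h_{k+1}$ jumps for each offset and width $2h_k^6\le\omega_{k+1}$. By (5.8), its amplitude is $h_k^{17+15+2}=\nu_{k+1}$. The coefficients of $1,\xi_1,\xi_2$ needed in Remark 5.5 are fixed rational combinations of $h_k^a$ with $a\in\{16,17,18,22\}$.

**The coefficients.** A node that keeps the value $\frac12$ makes $\xi_1$ available as a form. For each of the four exponents $a$, introduce nodes $\phi_a$ and $\chi_a$ with
$$\phi_a^0=h_1^a,\qquad\phi_a^{k+1}=\max\{0,\,2I_0\phi_a^k-2\xi_1\},\qquad\chi_a^0=0,\qquad\chi_a^{k+1}=I_0\phi_a^k.$$
Then $I_0\phi_a^{k+1}=(I_0\phi_a^k)^2$. Hence $\chi_a^k$ is the constant $h_k^a$ for all $k\ge1$.

**Initialization.** A flag node starts at $\frac12$ and has only the zero form. Using its $I_0$ and $I_d$, seed nodes realize the tents (5.4), with $16$ jumps and width $\omega_1$, at time $1$. They vanish at all other times.

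For each coordinate and offset, define the *counter form* as the sum of two parts: the seed expression (5.4) multiplied by $\nu_1$, and the output form of Remark 5.5. The multiplication nodes of Remark 5.5 start at zero and read the counter forms and the $\chi_a$. All of these vanish at time $0$, so the multiplication nodes vanish at time $1$. Thus only the seed contributes at time $1$, and only the multiplication nodes contribute later. By induction, the counter forms have the required values.

**The initial state.** Add an output node and a root node, both starting at zero, with
$$v_{\rm out}^{k+1}=\nu_k\max\{0,\ C_{1/4}(\xi_1)-C_{3/4}(\xi_1)-\tfrac12\},\qquad v_{\rm root}^{k+2}=I_0v_{\rm out}^{k+1}$$
for $k\ge1$, where $C$ is the counter at time $k$. Clear denominators with a positive integer $D$, apply Lemma 5.2, and take $x_0$ in a cell of the root.

Let $N=k+3$, so that $M=1/h_k$, and put
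$$\Delta=\tfrac12\,\sigma^{2(k+3)}D^{k+1}M^{-17}.$$
The numbers $\sigma$ and $D$ are fixed, while $M$ is doubly exponential in $k$. For large $k$, therefore,
$$\varepsilon<\sigma^2\Delta/32,\qquad\Delta<\sigma. \tag{6.1}$$

The root has one designated input. After it, $x(1)$ has density one on an output cell $E$, which has area $\sigma^2$. Divide each horizontal segment of $E$ into $M$ half-open periods. Each period contains a *low* interval, on which the fractional part of $M\xi_1$ lies in $[0,\frac18]$, and a *high* interval, on which it lies in $[\frac38,\frac58]$.

By Lemma 5.2, $V_{N-1}$ equals $V^*_{N-1}$ on low intervals and $V^*_{N-1}+\Delta$ on high intervals. The optimal inputs on the two kinds of interval are different. On each, every other input loses at least $\Delta$.

**(a)** Since $\varepsilon<\sigma$, an $\varepsilon$-optimal policy starts with the designated input. If its second input is constant on a period, it loses at least $\Delta$ on at least one eighth of that period. If this happened for at least half of the periods on every horizontal segment, the total loss would be at least $\sigma^2\Delta/16$, contradicting (6.1). So on some segment the input changes within more than $M/2$ periods.

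**(b)** By (3.1), some input $u$ satisfies
$$V_N(x_0)-\varepsilon\le\mathbb E\,\underline V_{N-1}(x_0+u+w,q_0).$$
Since $\underline V_{N-1}\le V_{N-1}$ and $\varepsilon<\sigma$, this is the designated input. Consequently
$$\int_E|V_{N-1}-\underline V_{N-1}|\le\varepsilon.$$
Consider a period on which $\underline V_{N-1}$ does not take values strictly on both sides of $V^*_{N-1}+\Delta/2$. The integrand is at least $\Delta/2$ on at least one eighth of that period. If at least half of the periods on every segment were of this kind, the integral would be at least $\sigma^2\Delta/32$, contradicting (6.1).

Hence $\underline V_{N-1}$ crosses a level more than $M/2$ times on some segment, and so does $B_{N-1}$. A function with $K$ polynomial pieces of degree at most $d$ crosses a level at most $K(d+1)$ times. ∎

**Remark 6.2.** Theorem 6.1 covers polynomial and piecewise polynomial certificates, including piecewise constant ones on adaptive partitions. It does not exclude short circuit descriptions of oscillating functions. Parts 3 and 4 of Theorem 2.3 are the statements that do not depend on a representation.

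## 7. Conclusion

For piecewise affine systems with bounded additive noise, we determined the exponent of $1/\varepsilon$ in the cost of a tight probability guarantee, up to a constant factor. It is zero for verification in every fixed dimension and for scalar synthesis. Under ETH it is proportional to the dimension for synthesis in dimension two or more. A discretization-free synthesis method that does essentially better on this class must therefore accept conservative bounds or use further structure. The exact constant in the exponent remains open, as does the question of which conditions on the regions rule out the multiplication of counters.
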